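# One Goal Is Enough: Inverting the Bellman Equation in Compressible Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent's $Q$-values are known to determine its environment when it has many goals, while a single goal is generally thought to leave stochastic dynamics undetermined. We prove that one goal suffices when the dynamics have a short description. Take any finite MDP with boundedly many transitions into and out of each state, and any reward with a little independent noise added. With high probability, every model described by $\ell$ bits has mean total-variation error $O(\mathcal L+\varepsilon+\ell/|\mathcal S||\mathcal A|)$, where $\mathcal L$ is its Bellman residual and $\varepsilon$ is the error in the agent's optimal $Q$-values. The constant does not depend on the number of states. With $k$ goals and $b$ spare bits of precision, the last term becomes $\ell/(kb|\mathcal S||\mathcal A|)$, and no choice of goals or extraction method improves this rate. In continuous spaces, one smoothly perturbed goal identifies non-degenerate Gaussian or deterministic dynamics exactly within a finite-dimensional model class, such as a neural network. For a broad class of observable deterministic systems, the reward need only depend on the observed variables. The proofs rest on a joint anti-concentration inequality for optimal value functions.

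## 1 Introduction

A model-free agent learns what its actions are worth, and it need not learn where they lead. Many transition kernels are *value equivalent* for a given task [9], so a specialist agent appears to hold little information about its environment.

Letcher et al. [12] showed that a variety of goals removes this ambiguity. They proposed *$P$-learning*, which fits a world model to an agent's $Q$-values by minimising the Bellman residual. Their guarantees for stochastic dynamics ask for $|\mathcal S|$ goals in general, or $2N-1$ goals and exact values if each action has at most $N$ outcomes. In continuous stochastic MDPs they ask for infinitely many goals and a policy that ignores the goal. Yet their experiments recover accurate continuous dynamics from four goals.

Those guarantees treat each state-action pair as a separate inverse problem, in which one goal supplies one equation. But a physical law, a program or a neural network describes all pairs at once. Against such a model, one goal supplies $|\mathcal S||\mathcal A|$ equations. We therefore ask:

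> *Does an agent with a single goal already encode its environment, provided that the environment is simple?*

We show that it does, once its reward is slightly perturbed.

**In finite MDPs**, the Bellman residual of one goal controls the total-variation error of all short models simultaneously (Theorem 1, our main result). The error that remains is the length of the model divided by the number of bits in the $Q$-table. This rate is optimal (Theorem 2). We assume no rank, separation or conditioning property of the values.

**In continuous MDPs**, one goal gives exact identification within finite-dimensional model classes. Theorem 3 treats stochastic kernels under optimal goal-conditioned policies, a regime left open in [12]. Theorem 4 treats deterministic dynamics. It also proves a form of the "local-global" hypothesis of [12, §5.2]: a reward on position alone can determine the dynamics of velocity.

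**The main tool** is a bound on the probability that many model errors all go undetected by one optimal value function (Section 3). Related work appears in Section 5, and all proofs are in the appendices.

## 2 Background

**Goals and probes.** We use the setting of [12]. An MDP has state space $\mathcal S$, finite action set $\mathcal A$, kernel $P$ and discount $\gamma\in[0,1)$. Its horizon is $H=1/(1-\gamma)$. Each of $k$ goals has a bounded reward $r_g:\mathcal S\to\mathbb R$, collected on arrival, and a fixed function $D_g:\mathcal S\to\{0,1\}$ that vanishes where the episode terminates. All functions and kernels are Borel. Writing $\langle p,u\rangle=\int u\,dp$, the optimal action-values satisfy
$$Q^\star_g(s,a)=\langle P(s,a),m_g\rangle,\qquad m_g=r_g+\gamma D_g\max_a Q_g^\star(\cdot,a).\tag{1}$$
We call $m_g$ the *probe* of goal $g$. A model $P'$ *satisfies the Bellman equation* at $(s,a)$ if $\langle P(s,a)-P'(s,a),m_g\rangle=0$ for every $g$.

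For one goal and a stationary policy $\pi$, define
$$(\Gamma_\pi u)(s)=\gamma D(s)\langle P(s,\pi(s)),u\rangle,\qquad G_\pi=(I-\Gamma_\pi)^{-1}=\sum_{t\ge0}\Gamma_\pi^t.$$
By dynamic programming,
$$m=\max_\pi G_\pi r.\tag{2}$$
The greedy policy, with ties broken in a fixed order, attains this maximum at all states at once.

**$P$-learning.** Call $Q$ *$\varepsilon$-accurate* if $|Q_g(s,a)-Q^\star_g(s,a)|\le\varepsilon$ everywhere. Let $m^Q_g=r_g+\gamma D_g\max_aQ_g(\cdot,a)$, and fix a distribution $d$ on state-action pairs. The residual and the error of a model are
$$\mathcal L(P')=\frac1k\sum_g\mathbb E_{d}\big|\langle P'(s,a),m_g^Q\rangle-Q_g(s,a)\big|,\qquad \operatorname{err}(P')=\mathbb E_d\,\mathrm{TV}\big(P'(s,a),P(s,a)\big).$$
$P$-learning minimises $\mathcal L$ over a model class. This is the $\ell_1$ version used in the experiments of [12]. It needs no access to the environment.

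## 3 Pooling Bellman Constraints

Let $\mathcal S$ be finite. The goals are *$\sigma$-perturbed* if
$$r_g(s)=r_g^\circ(s)+\xi_g(s),$$
where the base rewards $r^\circ_g$ are arbitrary and the $\xi_g(s)$ are independent with densities at most $1/\sigma$. Uniform noise on $[0,\sigma]$ is an example. Noise of this kind was proposed in [12, §4.1] to make exact values distinct.

An error of a model at one pair is a multiple of $q-p$, where $q$ is the normalised mass that the model omits and $p$ is the normalised mass that it adds. The error goes undetected if $\langle q-p,m\rangle$ is small. To rule out $2^\ell$ models with one goal, we need the chance that $\rho$ errors all go undetected to be exponentially small in $\rho$.

The difficulty is that the policy depends on the noise, and a policy with this freedom can erase all information. To see this, take $\gamma>0$ and no termination. Add two absorbing states with very high and very low rewards, and give every original state two new actions leading to them. At each original state, some mixture of the new actions makes $r(s)+\gamma V^\pi(s)=0$. The exact $Q$-values of this policy vanish at all original pairs, for any number of goals. Our first result shows that an *optimal* policy is very unlikely to hide errors in this way.

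Call pairs of probability vectors $(p_i,q_i)_{i\le\rho}$ *$N$-separated* if the sets $T_i=\operatorname{supp}q_i$ are disjoint, each has at most $N$ elements, and $p_i(T_1\cup\dots\cup T_\rho)\le1/2$ for every $i$.

**Proposition 1 (Joint anti-concentration).** *Fix any finite MDP, one $\sigma$-perturbed goal and $N$-separated pairs $(p_i,q_i)_{i\le\rho}$. For all $t>0$,*
$$\Pr\big(|\langle q_i-p_i,m\rangle|\le t\ \text{ for all } i\big)\le(Kt)^\rho,\qquad K=120N^2H^3/\sigma .$$

The proof has two parts. First, the map from rewards to these $\rho$ numbers has a large Jacobian under every stationary policy. That alone is insufficient, since the map could fold many policy regions onto one small box. Second, each coordinate of the map is a difference of convex functions by (2), and convexity limits the amount of folding.

## 4 Theoretical Results

Table 1 compares our guarantees with those of [12]. We need fewer goals because we restrict the model class, as any implementation with function approximation does.

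| Setting | Letcher et al., pair by pair | Here, within a model class |
|---|---|---|
| Finite, stochastic | $2N-1$ goals with exact values; $\lvert\mathcal S\rvert$ goals with approximate values | **One goal**, approximate values (Theorem 1) |
| Continuous, stochastic | Infinitely many goals, goal-independent policy | **One goal** for Gaussian transitions, optimal policy (Theorem 3) |
| Continuous, deterministic | $2\dim\mathcal S+1$ goals at best, rewards on all variables | **One goal**, reward on observed variables (Theorem 4) |

*Table 1: Numbers of goals sufficient to recover the dynamics.*

### 4.1 Finite Space

Suppose that each $P(s,a)$ is supported on at most $N$ states, and let
$$\lambda=\max_{x\in\mathcal S}\ d\{(s,a):P(x\mid s,a)>0\}.$$
If $d$ is uniform and at most $\Delta$ pairs can lead to any one state, then $\lambda\le\Delta/|\mathcal S||\mathcal A|$.

Let $\mathcal P$ be any countable class of kernels, with description lengths satisfying $\sum_{P'\in\mathcal P}2^{-\ell(P')}\le1$. It may consist of all programs, or of all networks with finite-precision weights. Its members need not be sparse, and it need not contain $P$. The class, the lengths, $P$ and $d$ are fixed before the noise is drawn.

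**Theorem 1 (Compressible worlds).** *Fix any such MDP, $k\ge1$ $\sigma$-perturbed goals, $b>0$ and $\beta\in(0,1)$. With probability at least $1-\beta$, the following holds for every $\varepsilon\ge 0$, every $\varepsilon$-accurate $Q$ and every $P'\in\mathcal P$:*
$$\operatorname{err}(P')\le\max\left\{\frac{2^{15+b}N^2H^3}{\sigma}\big(\mathcal L(P')+2\varepsilon\big),\ \ 192N\lambda\,\frac{\ell(P')+\log_2(1/\beta)}{kb}\right\}.$$

Take $k=b=1$ and $d$ uniform, and hold $N,\Delta,H,\sigma,\beta$ fixed. The bound becomes
$$\operatorname{err}(P')=O\left(\mathcal L(P')+\varepsilon+\frac{\ell(P')+1}{|\mathcal S||\mathcal A|}\right).$$
So a short model that is nearly value equivalent for one task is nearly correct. If states are strings of $n$ bits and the model is a program of length $\mathrm{poly}(n)$, the last term is exponentially small in $n$.

The precision required of the agent does not grow with the state space. This is new even for deterministic dynamics. The single-goal guarantees of [1, 12] need $\varepsilon$ below the smallest gap between the values of two states, which is $O(1/|\mathcal S|)$. Theorem 1 applies even when a constant fraction of all states look alike at the agent's precision.

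**Corollary 1 ($P$-learning).** *Suppose also that $|\mathcal P|\le2^\ell$ and that rewards lie in $[0,R]$. With probability at least $1-\beta$, every minimiser $\hat P$ of $\mathcal L$ over $\mathcal P$ satisfies*
$$\operatorname{err}(\hat P)\le\max\left\{\frac{2^{15+b}N^2H^3}{\sigma}\Big(RH\min_{P'\in\mathcal P}\operatorname{err}(P')+4\varepsilon\Big),\ \ 192N\lambda\,\frac{\ell+\log_2(1/\beta)}{kb}\right\}.$$

*Could better goals or a better method do more?* The next result shows that the second term is unavoidable.

**Theorem 2 (Lower bound).** *Fix $k,\gamma$ and $R,\varepsilon>0$, and put $L=\lfloor RH/\varepsilon\rfloor+1$ and $B=128L^{2k}$. Let $u\le|\mathcal S|$ be a positive multiple of $B$, let $\ell=u\log_2B$, and let $d$ be uniform. There is a class $\mathcal P$ of at most $2^\ell$ kernels, each with $N=1$ and $\lambda=1/|\mathcal S|$, with the following property. Take any $k$ rewards in $[0,R]$, and any estimator $\hat P$ given the rewards and $Q^\star$ rounded down to multiples of $\varepsilon$. For all but a fraction $2^{-u}$ of the true kernels $P\in\mathcal P$,*
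$$\operatorname{err}(\hat P)>\frac{\lambda\ell}{28+8k\log_2L}.$$

To compare the bounds, draw rewards uniformly from $[0,R]$, let $\varepsilon\le R/2H$, and take $b=\frac12\log_2(R/\varepsilon)$. The first term of Corollary 1 is then $O(H^3\sqrt{\varepsilon/R})$. For fixed $\beta$, the second matches Theorem 2 up to a constant.

*Does this contradict the known single-goal obstruction?* Letcher et al. [12, Appendix C] construct kernels that one reward cannot tell apart. Those kernels differ at a single pair. Theorem 1 permits such errors, but limits their total mass in proportion to the length of the model.

### 4.2 Continuous Space

In continuous spaces we perturb the reward smoothly. Let $\psi_j(x)=\exp(-\|x-c_j\|^2/2)$ be Gaussian goals on $\mathbb R^n$ whose centres $c_1,c_2,\dots$ are dense in a non-empty open set. Given an *observation map* $h:\mathcal S\to\mathbb R^n$, set
$$r_g=r_g^\circ+\sum_{j\ge1}\xi_{gj}\,\psi_j\circ h,\qquad \xi_{gj}\ \text{independent and uniform on }[0,\sigma2^{-j}].\tag{3}$$
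The perturbation has size at most $\sigma$, which may be arbitrarily small. Models are indexed by $\theta\in\Theta\subseteq\mathbb R^{n_\theta}$. The class is *regular* if its prediction at each $(s,a)$ is Lipschitz in $\theta$ on bounded subsets of $\Theta$. Distance here means total variation for stochastic models, and the metric of $\mathcal S$ for deterministic ones.

**Theorem 3 (Stochastic MDPs).** *Fix any MDP on a Borel set $\mathcal S\subseteq\mathbb R^n$, a regular class $\{P_\theta\}$, and $k$ goals as in (3) with $h$ the identity.*

*(a) Let $Z$ be a countable set of state-action pairs. Almost surely, every $P_\theta$ that satisfies the Bellman equation on $Z$ has*
$$\dim\operatorname{span}\{P_\theta(z)-P(z):z\in Z\}\le n_\theta/k .$$

*(b) Let $\mathcal S=\mathbb R^n$. Suppose that $P(s,a)$ and all $P_\theta(s,a)$ are Gaussian, with means and positive definite covariances continuous in $s$, and that no $P(\cdot,a)$ is constant on a non-empty open set. Then almost surely, even for $k=1$, every $P_\theta$ that satisfies the Bellman equation everywhere equals $P$.*

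Part (b) covers networks of any fixed size that output a mean and a covariance. It assumes no smoothness of the policy or the value function.

We turn to deterministic dynamics $s'=f(s,a)$, where $h$ may discard variables. For a non-empty finite sequence $w$ of actions, let $h_w(s)$ be the observation reached by executing $w$ from $s$.

**Theorem 4 (Deterministic MDPs).** *Let $\mathcal S$ be a compact metric space and $\gamma\in(0,1)$. Let $f(\cdot,a)$, $h$ and $r^\circ$ be Lipschitz, and take one goal as in (3), without termination. Let $\{f_\theta\}$ be a regular class of models continuous in $s$. Assume one of the following, where open sets are non-empty.*

*(a) The map $h$ is injective, and no $f(\cdot,a)$ is constant on an open set.*

*(b) Two trajectories with the same sequence of observations start from the same state, whatever their actions. Moreover, no $h_w$ is constant on an open set, and $h_w,h_{w'}$ agree on no open set when $w$ is a proper prefix of $w'$.*

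*Then almost surely, every $f_\theta$ that satisfies the Bellman equation everywhere equals $f$.*

For an example of (b), let position $x$ and velocity $v$ lie on a torus, with
$$f((x,v),a)=(x+v,\ v+\varphi(x,a))$$
for any periodic real-analytic force $\varphi$. Let $h$ be the position, smoothly embedded in Euclidean space. Two consecutive positions determine the initial state. The position after $t$ steps is a real-analytic map homotopic to $x+tv$. These maps are non-constant and differ for different $t$, so analyticity gives the conditions on open sets. One goal that depends only on position therefore determines the whole of $f$.

## 5 Related Work

**World models from values.** The closest works are Letcher et al. [12] and Adamczyk [1]. The latter inverts one value function in deterministic MDPs, assuming that values are separated or reverse Lipschitz, and suggests structural priors as a way to resolve the remaining ambiguity. Both analyse each transition separately. To our knowledge, no earlier result pools the constraints of one value function over a general model class.

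**Value equivalence.** Value-aware methods fit a model only through its predictions of selected values [8, 9]. Nikishin et al. [16] exhibit inaccurate models that share the true optimal $Q$-function. Theorem 1 limits this freedom for short models that use the true states and a perturbed reward.

**World models from policies.** Richens et al. [18] and Cifuentes [6] extract dynamics from competence on large families of multi-step goals. Batra [2] characterises what optimal actions reveal when they are known for every reward. Harwood et al. [11] show that the optimal policy for one reward carries $|\mathcal S|\log|\mathcal A|$ bits about a uniformly random kernel. Our results say when the information in one task's values yields an accurate model.

**Techniques.** The union bound over description lengths is Occam's razor [4]. Combining it with anti-concentration follows the small-ball method [15] and compressed sensing with structured priors [5], where the measurements are independent. Random objectives separate solutions in the smoothed analysis of optimisation [3] and of deterministic games [13]. Lemma 1 is a version of the tropical Bézout bound [14, 17], proved by Alexandrov's argument on subgradient images [10]. The covering arguments of Appendix C follow those for generic embeddings [19]. Sontag [20] gives a related parameter count for system identification.

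## 6 Conclusion

Many goals are one way to force a world model into a value function, and a simple environment is another. After a small perturbation of the reward, one optimal $Q$-function determines compressible dynamics, up to an error set by the ratio of model size to table size.

**Limitations.** The agent must resolve the perturbation, so Theorem 1 is informative only when $\varepsilon\ll\sigma/(N^2H^3)$. We have not optimised this dependence or the constants. The bound also weakens when many pairs lead to the same state. The continuous results assume exact values and give no rate. They suggest why few goals sufficed in [12], but do not cover the unperturbed indicator rewards used there. We do not address the cost of minimising the residual.

**Future Work.** Natural next steps are rates in continuous spaces and an analogue for models with learned latent states.

## A Proofs for Anti-Concentration

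### A.1 Supporting Results

Let $\Sigma=\{u\in\mathbb R^\rho:u\ge0,\ \sum_ju_j\le1\}$, which has volume $1/\rho!$. We use the area formula [7, §3.3]: for Lipschitz $F:\mathbb R^\rho\to\mathbb R^\rho$ and measurable $\phi\ge0$,
$$\int\phi\,|\det\nabla F|\,dx=\int\sum_{x\in F^{-1}(c)}\phi(x)\,dc .$$

**Lemma 1.** *Let $A_1,B_1,\dots,A_\rho,B_\rho:\mathbb R^\rho\to\mathbb R$ be suprema of affine functions with slopes in $L\Sigma$, and let $F=(A_i-B_i)_{i\le\rho}$. For all $t>0$,*
$$\int_{\{\|F\|_\infty\le t\}}(\det\nabla F)^2\,dx\le(2eLt)^\rho .$$

*Proof.* The $2\rho$ functions are convex and Lipschitz, so the set $X$ on which all are differentiable has full measure. Fix $c\in\mathbb R^\rho$ and define
$$\Phi=\sum_{i=1}^\rho\max(A_i,\,B_i+c_i).$$
This is a supremum of affine functions with slopes in $\rho L\Sigma$. Its subgradients therefore lie in that compact convex set, whose volume is $(\rho L)^\rho/\rho!\le(eL)^\rho$.

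If $x\in X$ and $F(x)=c$, both terms of every maximum are active at $x$. Hence $\partial\Phi(x)$ contains the Minkowski sum of the segments $[\nabla A_i(x),\nabla B_i(x)]$. This sum is a parallelepiped of volume $|\det\nabla F(x)|$.

For $x\ne y$, all $u\in\partial\Phi(x)$ and $v\in\partial\Phi(y)$ satisfy $(u-v)\cdot(x-y)\ge0$. The two subdifferentials thus lie on opposite sides of a hyperplane, and their interiors are disjoint. It follows that
$$\sum_{x\in X\cap F^{-1}(c)}|\det\nabla F(x)|\le(eL)^\rho .$$
Apply the area formula with $\phi=|\det\nabla F|\,\mathbf 1_X\,\mathbf 1\{\|F\|_\infty\le t\}$. Only $c\in[-t,t]^\rho$ contributes. ∎

The next lemma holds on any state space. Consider one goal with reward $r=r^\circ+\sum_j\xi_j\chi_j$, where the $\xi_j$ are independent and $\chi_j\ge0$. Fix probability measures $p_i,q_i$ for $i\le\rho$. With $\pi$ the greedy policy for $r$, put
$$F_i=\langle q_i-p_i,m\rangle,\qquad J_{ij}=\langle q_i-p_i,G_\pi\chi_j\rangle .$$
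Write $J_I$ for the submatrix with columns in $I$.

**Lemma 2.** *Let $|I|=\rho$. Suppose that $\sum_{j\in I}\chi_j\le\Lambda$ and that each $\xi_j$ with $j\in I$ has density at most $1/\sigma_I$. Then*
$$\mathbb E\big[\mathbf 1\{\|F\|_\infty\le t\}\,(\det J_I)^2\big]\le(2eH\Lambda t/\sigma_I)^\rho .$$

*Proof.* Condition on $(\xi_j)_{j\notin I}$. By (2), for any probability measure $p$, the function $\xi_I\mapsto\langle p,m\rangle$ is a maximum of affine functions indexed by policies $\pi'$. Their slopes $(\langle p,G_{\pi'}\chi_j\rangle)_{j\in I}$ lie in $H\Lambda\Sigma$. Wherever this function is differentiable, its gradient is the slope of any maximiser, in particular that of $\pi$. So $J_I$ is almost everywhere the Jacobian of $F$ with respect to $\xi_I$. Apply Lemma 1, and bound the density of $\xi_I$ by $\sigma_I^{-\rho}$. ∎

### A.2 Proof of Proposition 1

Let $T=\bigcup_iT_i$. Take $\chi_x=\mathbf 1_{\{x\}}$, and let $J$ be the resulting matrix with its columns restricted to $x\in T$.

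**(i) Test functions.** For $j\le\rho$, let $u_j$ be the unique function with
$$u_j=\mathbf 1_{T_j}\ \text{ on }T,\qquad u_j=\Gamma_\pi u_j\ \text{ off }T.$$
It is the discounted probability of first entering $T$ through $T_j$. Thus $u_j\ge0$, and $\sum_ju_j$ equals $1$ on $T$ and is at most $\gamma$ off $T$.

The function $v_j=(I-\Gamma_\pi)u_j$ vanishes off $T$. Let $V$ be the $|T|\times\rho$ matrix with columns $v_j$. Its row at $x\in T_i$ is the $i$th unit vector minus a non-negative vector of sum at most $\gamma$, so it has squared norm at most $2$. The AM–GM inequality gives
$$\det(V^\top V)\le\big(\operatorname{tr}(V^\top V)/\rho\big)^\rho\le(2N)^\rho .$$

**(ii) The Jacobian is large.** Since $G_\pi v_j=u_j$,
$$(JV)_{ij}=\langle q_i-p_i,u_j\rangle=\mathbf 1\{i=j\}-\langle p_i,u_j\rangle .$$
The matrix $(\langle p_i,u_j\rangle)$ is non-negative. Its $i$th row sums to at most $p_i(T)+\gamma(1-p_i(T))\le(1+\gamma)/2$. Every eigenvalue of $JV$ therefore has modulus at least $(1-\gamma)/2=1/2H$. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,
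$$(2H)^{-2\rho}\le\det(JV)^2\le\det(V^\top V)\sum_{I\subseteq T,\ |I|=\rho}(\det J_I)^2 .$$
Hence $\sum_I(\det J_I)^2\ge(8NH^2)^{-\rho}$ for every realisation of the reward.

**(iii) Conclusion.** There are at most $\binom{N\rho}{\rho}\le(eN)^\rho$ sets $I$. Summing Lemma 2 over them, with $\Lambda=1$, gives
$$(8NH^2)^{-\rho}\,\Pr(\|F\|_\infty\le t)\le(eN)^\rho(2eHt/\sigma)^\rho .$$
The claim follows because $16e^2<120$. ∎

## B Proofs for Finite MDPs

### B.1 Proof of Theorem 1

Fix $P'$ with $\bar\delta=\operatorname{err}(P')>0$. For $z=(s,a)$, let $\delta(z)=\mathrm{TV}(P'(z),P(z))$. Whenever $\delta(z)>0$, write
$$P(z)-P'(z)=\delta(z)(q_z-p_z),$$
where $q_z,p_z$ are probability vectors with disjoint supports. The set $T_z=\operatorname{supp}q_z$ lies in $\operatorname{supp}P(z)$, so $|T_z|\le N$. The distribution $\mu(z)=d(z)\delta(z)/\bar\delta$ satisfies
$$\mu\{z:x\in T_z\}\le\lambda':=\lambda/\bar\delta\qquad\text{for all }x .$$
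Define
$$\rho=\max\Big\{1,\Big\lfloor\frac1{48N\lambda'}\Big\rfloor\Big\}\ge\frac{\bar\delta}{96N\lambda}.$$
For a goal with probe $m$ and a threshold $t>0$, let $U=\{z:|\langle q_z-p_z,m\rangle|\le t\}$ be its set of undetected errors. Call the goal *weak* if $\mu(U)\ge1/2$.

**Lemma 3.** *Each goal is weak with probability at most $(16Kt)^\rho$.*

*Proof.* A single pair $(p_z,q_z)$ is $N$-separated, so Proposition 1 gives $\mathbb E\,\mu(U)\le Kt$. Markov's inequality settles the case $\rho=1$.

Let $\rho\ge2$, so that $48N\lambda'\rho\le1$. Draw $z_1,\dots,z_{2\rho}$ from $\mu$, independently of each other and of the reward. Let $E$ be the event that some $\rho$ of them lie in $U$ and give $N$-separated pairs. Conditioning on the sample and applying Proposition 1,
$$\Pr(E)\le\binom{2\rho}{\rho}(Kt)^\rho\le\tfrac12\,4^\rho(Kt)^\rho .\tag{4}$$

Now condition instead on a reward for which the goal is weak. With probability at least $4^{-\rho}$, all samples lie in $U$. Given this, they are independent with a common law bounded by $2\mu$.

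Put $Y_i=\bigcup_{j\ne i}T_{z_j}$, and call $i$ *bad* if $T_{z_i}$ meets $Y_i$ or $p_{z_i}(Y_i)>1/2$. Given $z_i$, each state belongs to $Y_i$ with probability at most $4\rho\lambda'$. A union bound and Markov's inequality show that $i$ is bad with probability at most
$$4N\rho\lambda'+8\rho\lambda'\le12N\rho\lambda'\le1/4 .$$
The expected number of bad indices is thus at most $\rho/2$. With probability at least $1/2$, fewer than $\rho$ indices are bad. Any $\rho$ of the remaining indices give $N$-separated pairs, since $p_{z_i}(T_{z_i})=0$. Therefore
$$\Pr(E)\ge\tfrac12\,4^{-\rho}\Pr(\text{the goal is weak}).$$
Comparing with (4) proves the lemma. ∎

Take $t=2^{-b}/(64K)$. The goals are independent, so the probability that at least $k/2$ of them are weak is at most
$$2^k\,2^{-(b+2)\rho k/2}\le2^{-b\rho k/2}\le2^{-kb\bar\delta/(192N\lambda)} .$$
If $\bar\delta$ exceeds the second term in Theorem 1, this is at most $\beta2^{-\ell(P')}$. By a union bound, with probability at least $1-\beta$, every such $P'$ has fewer than $k/2$ weak goals. In that case
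$$\frac1k\sum_g\mathbb E_d\big|\langle P(z)-P'(z),m_g\rangle\big|=\frac{\bar\delta}k\sum_g\mathbb E_\mu\big|\langle q_z-p_z,m_g\rangle\big|\ge\frac{\bar\delta\,t}4 .\tag{5}$$

For any $\varepsilon$-accurate $Q$ we have $\|m^Q_g-m_g\|_\infty\le\varepsilon$. By (1), the left side of (5) then differs from $\mathcal L(P')$ by at most $2\varepsilon$. Hence $\bar\delta\le256K\,2^b(\mathcal L(P')+2\varepsilon)$. Finally, $256K\le2^{15}N^2H^3/\sigma$. ∎

### B.2 Proof of Corollary 1

Give every model length $\ell$. Each probe takes values in $[0,RH]$, so for any $P'\in\mathcal P$ the left side of (5) is at most $RH\operatorname{err}(P')$. Thus
$$\mathcal L(\hat P)\le\mathcal L(P')\le RH\operatorname{err}(P')+2\varepsilon .$$
Apply Theorem 1 to $\hat P$. ∎

### B.3 Proof of Theorem 2

Use one action, and split $u$ of the states into blocks of size $B$. Let $\mathcal P$ consist of the permutations that preserve each block and fix all other states. Then $N=1$, $\lambda=1/|\mathcal S|$, and
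$$(B/e)^u\le(B!)^{u/B}=|\mathcal P|\le B^u=2^\ell .$$

Fix the rewards. Values outside the blocks do not depend on $P$, and each rounded value inside a block has at most $L$ possibilities. So the estimator has at most $L^{ku}$ possible outputs.

Suppose $\operatorname{err}(\hat P)\le\lambda u/4$. Then at most $u/2$ rows have total-variation error at least $1/2$. In every other row, the true successor is the unique state to which $\hat P$ gives mass above $1/2$. A given output is therefore this accurate for at most $2^uB^{u/2}$ members of $\mathcal P$. The fraction of $\mathcal P$ on which the estimator achieves this accuracy is at most
$$\frac{L^{ku}\,2^uB^{u/2}}{(B/e)^u}=\Big(\frac{2e}{\sqrt{128}}\Big)^u\le2^{-u}.$$
It remains to note that $u/4=\ell/(28+8k\log_2L)$. ∎

## C Proofs for Continuous MDPs

We use the following fact from [12, Appendix D].

$(\ast)$ *A finite signed measure $\nu$ on $\mathbb R^n$ with $\langle\nu,\psi_j\rangle=0$ for all $j$ is zero.*

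Indeed, its convolution with a Gaussian is real-analytic and vanishes on an open set, hence everywhere, and the Fourier transform of a Gaussian has no zeros. Consequently, if $\nu_1,\dots,\nu_\rho$ are linearly independent, the matrix $(\langle\nu_i,\psi_j\rangle)$ has a non-zero $\rho\times\rho$ minor.

Below we apply Lemma 2 with $\chi_j=\psi_j\circ h$ and $\Lambda=\rho$. Events that quantify over an uncountable set are bounded in outer probability.

### C.1 Proof of Theorem 3

**Part (a).** Let $\rho=\lfloor n_\theta/k\rfloor+1$, and fix $z_1,\dots,z_\rho\in Z$. Let $F^{g,\theta}$ and $J^{g,\theta}$ be the quantities of Lemma 2 for goal $g$, with $q_i=P(z_i)$ and $p_i=P_\theta(z_i)$.

Suppose that $P_\theta$ satisfies the Bellman equation at these pairs and that the measures $q_i-p_i$ are linearly independent. For each goal, $G_\pi$ acts invertibly on finite signed measures, so the measures $(q_i-p_i)G_\pi$ are independent too. By $(\ast)$, there are index sets $I_1,\dots,I_k$ of size $\rho$ and an integer $L$ such that
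$$\|\theta\|\le L,\qquad F^{g,\theta}=0,\qquad|\det J^{g,\theta}_{I_g}|\ge1/L\qquad\text{for all }g.\tag{6}$$
There are countably many choices of the $z_i$, the $I_g$ and $L$. It suffices to show that for each choice, almost surely no $\theta$ satisfies (6).

The probes and the functions $G_\pi\psi_j$ are bounded uniformly in the noise. So $F^{g,\theta}$ and $\det J_{I_g}^{g,\theta}$ are Lipschitz on $\Theta_0=\{\theta\in\Theta:\|\theta\|\le L\}$, with a deterministic constant $C$. Fix an $\eta$-net of $\Theta_0$ with $O(\eta^{-n_\theta})$ points. If $\eta$ is small and (6) holds, some net point $\theta'$ satisfies
$$\|F^{g,\theta'}\|_\infty\le C\eta,\qquad|\det J^{g,\theta'}_{I_g}|\ge1/2L\qquad\text{for all }g .$$
For fixed $\theta'$ and $g$, Lemma 2 and Markov's inequality bound the probability of this by $O(\eta^\rho)$, uniformly in $\theta'$. The goals are independent, so the total probability is $O(\eta^{k\rho-n_\theta})$. Since $k\rho>n_\theta$, this tends to zero as $\eta\to0$.

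**Part (b).** Apply part (a) with $Z=\mathbb Q^n\times\mathcal A$. Suppose $P_\theta(s_0,a)\ne P(s_0,a)$. By continuity, there is an open ball $W$ around $s_0$ such that the sets $\{P(s,a):s\in W\}$ and $\{P_\theta(s,a):s\in W\}$ are disjoint.

The map $P(\cdot,a)$ takes infinitely many values on $W\cap\mathbb Q^n$. Otherwise, continuity and connectedness would make it constant on $W$. Choose rational $s_1,s_2,\ldots\in W$ with distinct $P(s_i,a)$.

Distinct non-degenerate Gaussian distributions are linearly independent [21]. In a finite sum $\sum_i\alpha_i\big(P(s_i,a)-P_\theta(s_i,a)\big)$, the Gaussian $P(s_i,a)$ has coefficient exactly $\alpha_i$. These differences therefore span an infinite-dimensional space. By part (a), $P_\theta$ violates the Bellman equation. ∎

### C.2 Proof of Theorem 4

Fix an action $a$. We show that almost surely, every $f_\theta$ satisfying the Bellman equation has $f_\theta(\cdot,a)=f(\cdot,a)$.

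**(i) Hölder continuity.** Let $L_f\ge1$ be a Lipschitz constant for the dynamics, and choose $\alpha\in(0,1]$ with $\gamma L_f^\alpha<1$. Executing the same actions from two states gives
$$|m(x)-m(y)|\le\operatorname{Lip}(r)\sum_{t\ge0}\gamma^t\min\{\operatorname{diam}\mathcal S,\ L_f^t\operatorname{dist}(x,y)\}\le C\operatorname{dist}(x,y)^\alpha .$$
The constant is deterministic, because (3) bounds $\operatorname{Lip}(r)$ uniformly in the noise. Fix an integer $\rho>n_\theta/\alpha$.

**(ii) Test states.** List a countable base of non-empty open sets as $W_1,W_2,\dots$, with each set repeated infinitely often. We choose $s_i\in W_i$ inductively and put $x_i=f(s_i,a)$. Each $i$ also receives a set $O_i$ of observations, and these sets will be disjoint.

In case (a), the level sets of $f(\cdot,a)$ are closed and nowhere dense, so we can make the $x_i$ distinct. Put $O_i=\{h(x_i)\}$.

In case (b), let $O_i$ be the countable set of observations on trajectories from $x_i$. By Baire's theorem, we can choose $s_i$ outside the following countably many closed nowhere dense sets:

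- the sets $\{h_w=o\}$, for all $w$ and all $o\in O_1\cup\dots\cup O_{i-1}$;
- the sets $\{h_w=h_{w'}\}$, for $w$ a proper prefix of $w'$.

The $O_i$ are then disjoint, and no trajectory from $x_i$ repeats an observation.

**(iii) Each error leaves an atom.** Fix a rational $c>0$. The *occupancy* of a trajectory $(y^t)_{t\ge0}$ is the measure $\sum_t\gamma^t\delta_{h(y^t)}$, of mass $H$. An *$i$-pair* consists of an optimal trajectory from $x_i$ and an optimal trajectory from some $y$ with $\operatorname{dist}(y,x_i)\ge c$. Let $\nu$ be the first occupancy minus the second.

We claim that there is a deterministic $\kappa>0$, independent of $i$, such that almost surely every $i$-pair satisfies
$$\nu(\{o\})\ge\kappa\qquad\text{for some }o\in O_i.\tag{7}$$

*Case (a).* The value $m(x_i)$ is convex in each $\xi_j$, so almost surely all its partial derivatives exist. The occupancy of any optimal trajectory from $x_i$ then integrates $\psi_j$ to $\partial m(x_i)/\partial\xi_j$. By $(\ast)$, all these trajectories have the same occupancy. It gives $h(x_i)$ some mass $\omega\ge1$.

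An optimal trajectory from $y\ne x_i$ either avoids $x_i$, or first reaches it at a time $t\ge1$ and continues optimally. As $h$ is injective, it gives $h(x_i)$ mass at most $\gamma\omega$. So (7) holds with $\kappa=1-\gamma$.

*Case (b).* Pairs of trajectories starting at distance at least $c$ form a compact set, parametrised by two initial states and two action sequences. Every such pair has different observations at some time, and differing at a given time is an open condition. Hence there is a $\tau$ such that the first difference always occurs at a time $t\le\tau$.

The terms of $\nu$ before time $t$ cancel. From time $t$ onwards, the trajectory from $x_i$ produces the observation $h(y^t)$ at most once, and not at time $t$. Therefore
$$\nu(\{h(y^t)\})\le\gamma^{t+1}-\gamma^t\le-2\kappa_1,\qquad\kappa_1:=\gamma^\tau(1-\gamma)/2 .$$
Since $\nu$ has total mass zero, its positive part has mass at least $2\kappa_1$. This part is dominated by the occupancy from $x_i$. Choose $t_1$ with $H\gamma^{t_1}\le\kappa_1$. Then one of the first $t_1$ observations from $x_i$ satisfies (7) with $\kappa=\kappa_1/t_1$.

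**(iv) Many errors give large rank.** Fix a set $\mathcal I$ of $n_0=\lceil4H^2\rho/\kappa^2\rceil$ indices. For each $i\in\mathcal I$ take an $i$-pair, with difference $\nu_i$ and atom $o_i$ as in (7). The $o_i$ are distinct. The matrix $X=(\nu_i(\{o_{i'}\}))_{i,i'\in\mathcal I}$ thus has trace at least $n_0\kappa$ and rows of Euclidean norm at most $2H$. By the Cauchy–Schwarz inequality for its singular values,
$$\operatorname{rank}X\ge\frac{(\operatorname{tr}X)^2}{\|X\|_F^2}\ge\frac{n_0\kappa^2}{4H^2}\ge\rho .$$
So some $\rho$ of the $\nu_i$ are independent. By $(\ast)$, the matrix $(\langle\nu_i,\psi_j\rangle)$ has a non-zero $\rho\times\rho$ minor.

Returns and $m$ are continuous, so optimality of a trajectory is a closed condition. The tuples of $i$-pairs therefore form a compact set, on which each minor is continuous. Hence, almost surely, the following event holds for all large integers $L$:

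$\Omega_L$: *every tuple of $i$-pairs, $i\in\mathcal I$, has a $\rho\times\rho$ minor of modulus at least $1/L$ among the first $L$ columns.*

**(v) Covering the models.** Let $\Theta_0$ be the set of $\theta\in\Theta$ with $\|\theta\|\le L$ and $\operatorname{dist}(f_\theta(s_i,a),x_i)\ge c$ for all $i\in\mathcal I$. Fix an $\eta$-net of $\Theta_0$, contained in $\Theta_0$, with $O(\eta^{-n_\theta})$ points. If some $\theta\in\Theta_0$ satisfies the Bellman equation, then by regularity and step (i), some net point $\theta'$ satisfies
$$|m(x_i)-m(f_{\theta'}(s_i,a))|\le C'\eta^\alpha\qquad\text{for all }i\in\mathcal I.\tag{8}$$

Fix $\theta'$, and let $q_i$ and $p_i$ be the point masses at $x_i$ and $f_{\theta'}(s_i,a)$. The greedy trajectories from these two states form an $i$-pair, for which $\langle\nu_i,\psi_j\rangle=J_{ij}$. On $\Omega_L$, one of finitely many minors of $J$ thus has modulus at least $1/L$. Applying Lemma 2 and Markov's inequality to each minor, the probability that $\Omega_L$ and (8) both hold is $O(\eta^{\alpha\rho})$, uniformly in $\theta'$.

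The sum over the net is $O(\eta^{\alpha\rho-n_\theta})$, which tends to zero as $\eta\to0$. So almost surely on $\Omega_L$, no $\theta\in\Theta_0$ satisfies the Bellman equation. This holds simultaneously for the countably many choices of $c$, $\mathcal I$ and $L$.

Finally, suppose $f_\theta(\cdot,a)\ne f(\cdot,a)$. By continuity, the two maps are at distance at least some rational $c>0$ on a non-empty open set. That set contains $s_i$ for infinitely many $i$. Choose $\mathcal I$ among these indices, and choose $L\ge\|\theta\|$ such that $\Omega_L$ holds. Then $\theta\in\Theta_0$, so $f_\theta$ violates the Bellman equation. ∎
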